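\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\Tb}{T_{\mathrm{bulk}}}
\newcommand{\Te}{T_{\mathrm{edge}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The relaxation time of interacting Bessel processes\\ at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interacting Bessel processes are systems of $N\geq2$ repelling particles on the half-line, with inverse temperature $\beta>0$ and Bessel index $\nu\geq-1/2$. After diffusive scaling they approach a steady state given by the $\beta$-Laguerre ensemble. We determine the relaxation time in total variation for all $(N,\beta,\nu)$ and every initial configuration. Up to a factor that depends only on the required precision, it is the larger of two explicit quantities, a bulk time and an edge time. The relaxation is abrupt exactly when the ratio of the edge time to the bulk time diverges, which requires $\beta\to0$ and $N\to\infty$. In that case the relaxation time is asymptotic to the edge time, including the constant. The edge time reduces to the Baik--Ben Arous--P\'ech\'e threshold when $\beta N\gg\log N$, reduces to the Ingster--Donoho--Jin boundary when $\beta(N+\nu)\ll\log N$, and interpolates between the two when $\beta N$ is of order $\log N$. We also obtain the corresponding criterion for arbitrary initial distributions. The main tool is a comparison of the process with a chain of rank-one matrix updates, derived from the series of the generalized Bessel function of type $B$.
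\end{abstract}

\section{Introduction}\label{intro}

The \emph{interacting Bessel process} $\bY(t)$ is a diffusion of $N\geq2$ particles on the half-line, which we order so that it lives in $C_B=\{\bx\in\RR^N:x_1\geq\cdots\geq x_N\geq0\}$. Its transition density $p(t,\by|\bx)$ solves the backward equation
\begin{equation}\label{kbe}
\frac{\partial p}{\partial t}=\frac12\sum_{i=1}^N\frac{\partial^2p}{\partial x_i^2}+\frac\beta2\sum_{i=1}^N\Bigg[\frac{2\nu+1}{2x_i}+\sum_{j\neq i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)\Bigg]\frac{\partial p}{\partial x_i}
\end{equation}
with reflection at the boundary. Here $\beta>0$ is the inverse temperature, and $\nu\geq-1/2$ controls the repulsion from the origin. This is the radial Dunkl process of type $B$ \cite{rosler98,demni09}. It is convenient to use the parameters
\begin{equation}\label{parameters}
\theta=\frac\beta2,\qquad a=\theta N,\qquad b=\theta\Big(N+\nu-\frac12\Big)+\frac12,\qquad n=\frac N{1+a}.
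\end{equation}
They satisfy $b\geq\theta(N-1)+1/2$, $a\leq2b$ and $1/n=\theta+1/N$. If all particles start at the origin, the scaled variables $\lambda_i=Y_i(t)^2/2t$ follow at every time the $\beta$-Laguerre ensemble \cite{DE02},
\begin{equation}\label{steady}
\pi(\mathrm{d}\bl)\propto\prod_{i=1}^N\lambda_i^{b-a+\theta-1}e^{-\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\ud\bl .
\end{equation}
We call $\pi$ the steady state.

Andraus, Katori and Miyashita \cite[Theorem 1]{AKM14} studied the approach to $\pi$ when $\beta(N+\nu-1/2)$ is large. For initial densities that decay like $\|\bx\|^{-N-\eta}$ they obtained a correction $O(t^{-\eta/4})$, and they found that the particles freeze as $\beta\to\infty$. For initial distributions supported in a ball of radius $r$ they estimated the relaxation time by a large multiple of $r^2$, and their simulations led them to suspect that this could be improved. A correction of order $1/t$ for fixed starting points was found in \cite{AM15}, and laws of large numbers and central limit theorems in the freezing regime were proved in \cite{AV19,voit19,VW19}. These results keep $N$ fixed. For $N\to\infty$, Boursier, Chafa\"i and Labb\'e \cite{BCL23} proved a cutoff for the Dyson--Ornstein--Uhlenbeck process. Chan-Ashing \cite{chan25}, whose work is the closest to ours, proved a cutoff and bounded the mixing time for the Ornstein--Uhlenbeck version of \eqref{kbe} when $\beta\geq1$. These papers and the general criterion of Salez \cite{salez25} concern Ornstein--Uhlenbeck time, which corresponds to $\log t$. At high temperature there are limit theorems for the empirical measure of the process \cite{TT20} and large deviation principles for the extreme particle of $\beta$-ensembles \cite{pakzad18,DGM25}, but we know of no result that identifies the relaxation time.

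Here we find the relaxation time with no restriction on $N$, $\beta$, $\nu$ or the initial configuration. The system can remember its starting point in two ways. The first is through the sum of the squared positions, and this memory fades gradually on a time scale $\Tb$. The second is through an excess of particles beyond the edge of the bulk, which disappears at a time $\Te$. Theorem~\ref{main} shows, for arbitrary initial distributions, that there is no other obstruction to relaxation. Theorem~\ref{cutoff} deduces the relaxation time from a fixed configuration, with the exact constant whenever the relaxation is abrupt. Two thresholds from signal detection appear as limiting cases of $\Te$: that of spiked random matrices \cite{BBP05,JO20} and that of sparse Gaussian mixtures \cite{ingster97,DJ04}. The crossover between them occurs at $\beta N\asymp\log N$, inside the range of parameters considered in \cite{AKM14}.

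Section~\ref{results} contains the two theorems and some special cases. In Section~\ref{construction} we express the law of the process through the generalized Bessel function and compare it with a chain of rank-one updates (Proposition~\ref{comparison}). The theorems are proved in Section~\ref{proofs}, and Section~\ref{conclusions} lists questions that remain open. The appendices contain the known facts that we use, the proof of Proposition~\ref{comparison}, and an estimate based on the Laguerre zeroes.

\section{Main results}\label{results}

Let $\bY(0)$ have law $\mu$. We denote by $D(t,\mu)\in[0,1]$ the total variation distance between the law of $(Y_i(t)^2/2t)_{i\leq N}$ and $\pi$. This is also the distance at time $t$ between the processes started from $\mu$ and from the origin, so it is nonincreasing in $t$.

The bulk time of a configuration $\bx\in C_B$ is
\begin{equation}\label{Tbulk}
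\Tb(\bx)=\frac{\|\bx\|^2}{2\sqrt{Nb}}.
\end{equation}
To define the edge time, put $v_0=\sqrt{ab}$, $s_0=(\sqrt a+\sqrt b)^2$ and
\begin{gather*}
\varphi(v)=\frac{(v+a)(v+b)}v,\qquad m(r)=\frac{\sqrt{(a-b)^2+4r}-a-b}2,\\
I(s)=\int_{s_0}^s\sqrt{(u-a-b)^2-4ab}\;\frac{\mathrm{d}u}u .
\end{gather*}
Thus $(a+m(r))(b+m(r))=r$, and $\varphi$ is an increasing bijection from $[v_0,\infty)$ to $[s_0,\infty)$. We write $v(s)$ for its inverse. For $n\geq4$, define $s_*$ and $v_*$ by $I(s_*)=\log n$ and $v_*=v(s_*)$, and set
\begin{equation}\label{Psi}
\Psi(z)=\int_{v_0}^z\min\{m(u^2),\,m(us_*)-u\}\,\frac{\mathrm{d}u}u,\qquad v_0\leq z\leq v_* .
\end{equation}
This function increases strictly from $0$ to $\frac12\log n$ (Lemma~\ref{rates}). The edge time is
\begin{equation}\label{Tedge}
\Te(\bx)=\max_{1\leq k\leq\sqrt n/2}\frac{x_k^2}{2v_k},\qquad\text{where}\quad\Psi(v_k)=\log\frac{\sqrt n}k .
\end{equation}
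In particular $v_1=v_*$. For $n<4$ we set $\Te=0$.

\subsection{Relaxation to the steady state}

All limits are taken along an arbitrary sequence of data $(N,\beta,\nu,\mu,t)$ with $N\geq2$, $\beta>0$ and $\nu\geq-1/2$. Any of the five entries may vary, and we omit the index of the sequence.

\begin{theorem}\label{main}
\textup{(i)} For all data and every $r>0$,
\begin{equation}\label{bulkbound}
D(t,\mu)\geq\frac{r^2}{2(2+2r+r^2)}\;\mu(\Tb\geq rt).
\end{equation}
Hence $D(t,\mu)\to0$ is possible only if $\Tb/t\to0$ in $\mu$-probability. If $\Tb/t\to\infty$ in $\mu$-probability, then $D(t,\mu)\to1$.

\textup{(ii)} Suppose that $\Tb/t\to0$ in $\mu$-probability. Then for every fixed $\epsilon\in(0,1)$,
\begin{equation}\label{edgebound}
\mu\big(\Te>(1+\epsilon)t\big)-o(1)\;\leq\;D(t,\mu)\;\leq\;\mu\big(\Te>(1-\epsilon)t\big)+o(1).
\end{equation}
\end{theorem}

Lemma~\ref{rates}(c) gives $\Te\leq2\sqrt n\,\Tb$. If $N$ is bounded or $\beta$ is bounded below, then $n$ is bounded, and so $D(t,\mu)\to0$ if and only if $\Tb/t\to0$ in probability. This covers both limits of \cite{AKM14}. With the other parameters fixed, the exact condition is $\|\bx\|^2/t\ll\sqrt\beta$ when $\beta\to\infty$ and $\|\bx\|^2/t\ll\sqrt\nu$ when $\nu\to\infty$.

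For fixed $(N,\beta,\nu)$, inequality \eqref{simplebound} below and convexity give $D(t,\mu)\leq C\int\min(1,\|\bx\|^2/t)\ud\mu$. For a density of order $\|\bx\|^{-N-\eta}$ at infinity, this is $O(t^{-\eta/2})$, $O(t^{-1}\log t)$ or $O(t^{-1})$ according as $\eta<2$, $\eta=2$ or $\eta>2$.

\subsection{The cutoff at high temperature}

For a process started at $\bx\neq0$ and $0<\delta<1$, let $\trel(\delta)$ be the infimum of the times at which $D\leq\delta$. We say that there is a \emph{cutoff} if $\trel(\delta)/\trel(\delta')\to1$ for all $\delta,\delta'\in(0,1)$. In the variable $\log t$, this means that the width of the transition tends to zero.

\begin{theorem}\label{cutoff}
For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that for all $N\geq2$, $\beta>0$, $\nu\geq-1/2$ and $\bx\neq0$,
\[
C_\delta^{-1}\max(\Tb,\Te)\leq\trel(\delta)\leq C_\delta\max(\Tb,\Te).
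\]
A sequence $(N,\beta,\nu,\bx)$ has a cutoff if and only if $\Te/\Tb\to\infty$. In that case $\trel(\delta)/\Te\to1$ for every $\delta\in(0,1)$.
\end{theorem}

We evaluate the edge time in three cases with $N\to\infty$ and $\beta\to0$.

If $\beta N/\log N\to\infty$, then $v_k\sim v_0$ uniformly in $k$, so $\Te\sim x_1^2/(2\sqrt{ab})$. Only the leading particle matters. The condition $x_1^2/2t=\sqrt{ab}$ is the Baik--Ben Arous--P\'ech\'e threshold for a rectangular matrix with an added signal.

If $\beta(N+\nu)=o(\log N)$, we may put $a=b=0$ to leading order. Then $I(s)=s$ and $m(r)=\sqrt r$, and up to $o(\log N)$,
\[
v_k=\begin{cases}\big(\sqrt{\log N}-\sqrt{\log k}\big)^2,&k\leq N^{1/4},\\[2pt]\frac12\log N-\log k,&k\geq N^{1/4}.\end{cases}
\]
This is the boundary of Ingster \cite{ingster97} and Donoho and Jin \cite{DJ04}.

Finally, let $\nu$ be fixed and $\beta=2\gamma N^{-1}\log N$ with $\gamma>0$. Then $a\sim b\sim\gamma\log N$, and for $a=b$ we have $I(\varphi(au))=a(u-1/u-2\log u)$. For the configuration $\bx=(r,0,\ldots,0)$, Theorem~\ref{cutoff} gives
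\[
\trel(\delta)\sim\frac{r^2}{2\gamma u\log N},\qquad\text{where }u>1\text{ solves }\quad u-\frac1u-2\log u=\frac1\gamma .
\]
This is longer than the bulk time by a factor of order $\sqrt{N/\log N}$.

\section{The generalized Bessel function and rank-one updates}\label{construction}

For a starting point $\bx$, put $z_i=x_i^2/2t$ and $|\bz|=\sum_iz_i$. The law of $\bl$ depends on $(\bx,t)$ only through $\bz$. We call it $\pi_{\bz}$, and write $d(\bz)$ for its total variation distance from $\pi$. By the series for the generalized Bessel function \cite{BF97}, \cite[Section 3]{AKM14}, its density with respect to $\pi$ is
\begin{equation}\label{series}
L_{\bz}(\bl)=e^{-|\bz|}\sum_\tau\frac{P_\tau(\bz)Q_\tau(\bl)}{(a)_\tau(b)_\tau}.
\end{equation}
The sum runs over partitions with at most $N$ parts, and the notation is recalled in Appendix~\ref{facts}. Unless stated otherwise, $\bl$ has law $\pi$ under $\EE$. The Chapman--Kolmogorov equation and the Cauchy--Schwarz inequality give
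\begin{equation}\label{secondmoment}
1+4d(\bz)^2\leq\EE L_{\bz}^2=\sum_\tau\frac{P_\tau(\bz)Q_\tau(\bz)}{(a)_\tau(b)_\tau}.
\end{equation}
A superscript $M$, as in $\pi^M$ or $d^M$, refers to $M\leq N$ particles with the same $\theta$ and $b$, and we set $d^0=0$. A scalar $z$ in place of $\bz$ stands for $(z,0,\ldots,0)$.

Let $\gamma_b$ be the gamma law of shape $b$ and scale one. The noncentral gamma law $\gamma_{b,z}$ has mean $b+z$ and variance $b+2z$, and its density with respect to $\gamma_b$ is
\[
q_z(r)=e^{-z}\sum_{j\geq0}\frac{(zr)^j}{j!\,(b)_j}.
\]
Let $R=\sum_iD_i\lambda_i$, where $(D_i)$ is an independent Dirichlet vector with all parameters equal to $\theta$. Then $\EE[R^j|\bl]=j!\,Q_{(j)}(\bl)/(a)_j$, and so
\begin{equation}\label{rankone}
L_z(\bl)=\EE[q_z(R)\,|\,\bl].
\end{equation}
In the bidiagonal model $\mathcal B$ of Appendix~\ref{facts}, $R=\mathcal B_{11}^2$ has law $\gamma_b$. Therefore $\pi_z$ is obtained by giving $\mathcal B_{11}^2$ the law $\gamma_{b,z}$, in the spirit of the spiked models of \cite{BV13}.

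The bidiagonal model also controls the far tail. A variable of law $\gamma_c$ exceeds $(\sqrt c+r)^2$ with probability at most $e^{-r^2}$. Deleting the diagonal entries of $\mathcal B$ above $\sqrt b+r$ and the subdiagonal entries above $\sqrt a+r$ is a perturbation whose rank is at most the number of deleted entries. Hence
\begin{equation}\label{fartail}
\EE\,\#\{i:\lambda_i>(\sqrt a+\sqrt b+2r)^2\}\leq2Ne^{-r^2},\qquad r>0.
\end{equation}

For several nonzero $z_j$ we use the chain of Forrester and Rains \cite{FR05}. Start from the empty vector $\bl^{(0)}$, and for $0\leq M<N$ let $\bl^{(M+1)}$ be the spectrum of
\begin{equation}\label{update}
\operatorname{diag}(\bl^{(M)},0)+R_{M+1}\,\bu\bu^{T}.
\end{equation}
Here $\bu\in\RR_+^{M+1}$, the vector $(u_i^2)$ is Dirichlet with parameters $(\theta,\ldots,\theta,b-M\theta)$, and all the $R_M$ and all the vectors $\bu$ are independent. If every $R_M$ has law $\gamma_b$, then $\bl^{(M)}$ has law $\pi^M$. For $\bz'\in\RR_+^k$, let $\tilde\pi_{\bz'}$ be the law of $\bl^{(N)}$ when $R_{N+1-j}$ has law $\gamma_{b,z'_j}$ for $j\leq k$, and the other $R_M$ keep the law $\gamma_b$.

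\begin{proposition}\label{comparison}
Write $\bz=(\bz',\bz'')$ with $\bz'\in\RR_+^k$ and $1\leq k\leq N$. Then
\begin{equation}\label{subadditive}
d(\bz)\leq d^{N-k}(\bz'')+\sum_{j=1}^kd^{N+1-j}(z_j)+\frac{\theta|\bz'||\bz|}b .
\end{equation}
If $\bz''=0$, the total variation distance between $\pi_{\bz}$ and $\tilde\pi_{\bz'}$ is at most $\theta|\bz|^2/b$. If in addition $k=1$, the two laws are equal.
\end{proposition}

The proof is in Appendix~\ref{proofcomparison}. As a first consequence, \eqref{secondmoment} and $(\theta)_j/(\theta M)_j\leq1/M$ for $j\geq1$ give $4d^M(z)^2\leq(e^{z^2/b}-1)/M$. We take $k=N$ in \eqref{subadditive}. Since $z_1\geq\cdots\geq z_N$, Chebyshev's sum inequality gives $\sum_jz_j(N+1-j)^{-1/2}\leq2|\bz|/\sqrt N$. Thus
\begin{equation}\label{simplebound}
d(\bz)\leq e^{z_1^2/2b}\,\omega+a\omega^2,\qquad\text{where}\quad\omega=\frac{|\bz|}{\sqrt{Nb}}=\frac{\Tb}t .
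\end{equation}

\section{Proofs of Theorems}\label{proofs}

We pass to subsequences without further comment. Since the estimates hold along arbitrary sequences, they are uniform in the variables that they involve.

\subsection{Proof of Theorem~\ref{main}}

Lemmas~\ref{rates} and \ref{edge} describe the region beyond $s_0$. Lemmas~\ref{oneparticle} and \ref{weak} lead to the upper bound in \eqref{edgebound}, and Lemmas~\ref{monotone}--\ref{many} to the lower bound.

For $z\geq v_0$ and $s\geq s_0$, write $v=v(s)$ and define
\[
H(z,s)=\int_{ab/v}^z\Big(\frac{m(us)}u-1\Big)\ud u,\qquad H_+=\max(H,0),\qquad\Lambda(z)=\frac{z^2}{b+z}.
\]
The number $m(zs)$ lies between $z$ and $v$. The integrand vanishes at $u=ab/v$, so
\begin{equation}\label{derivatives}
I'(s)=\frac{v-ab/v}s,\qquad\partial_sH=\frac{m(zs)-ab/v}s,\qquad H(z,\varphi(z))=I(\varphi(z)).
\end{equation}
The last identity follows by differentiating along $s=\varphi(z)$, where $m(zs)=z=v$. In particular $H-I$ decreases in $s$ for $s\geq\varphi(z)$. We also note that $s-s_0\leq v-ab/v\leq s-b$.

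\begin{lemma}\label{rates}
Let $n\geq4$ and $v_0\leq z\leq v_*$, and put $s_z=2z+\sqrt{4z^2+(a-b)^2}$.

\textup{(a)} $\Psi(z)=\max_{s_0\leq s\leq s_*}[H(z,s)-I(s)/2]$, and the maximum is attained at $\min(s_z,s_*)\geq\varphi(z)$. Moreover $\Psi$ is strictly increasing and $\Psi(v_*)=\frac12\log n$.

\textup{(b)} $a\leq3\Lambda(z)$ and $\Psi(z)\leq2\Lambda(z)$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that
\begin{equation}\label{gap}
c_\epsilon\Lambda(z)\leq\Psi(z)-\Psi\Big(\frac z{1+\epsilon}\Big)\leq\frac12\log n\qquad\text{if }z\geq(1+\epsilon)v_0.
\end{equation}

\textup{(c)} $v_k^2\geq(1+a)b/4$ for $1\leq k\leq\sqrt n/2$. If $a/\log n\to\infty$, then $v_*/v_0\to1$. If $a=O(\log n)$, then $\Lambda(v_*)\asymp\log n$.
\end{lemma}

\begin{proof}
(a) By \eqref{derivatives}, $s\,\partial_s(H-I/2)=m(zs)-(s-a-b)/2$. This has the sign of $4zs-s^2+(a-b)^2$, that is, of $s_z-s$. It is nonnegative at $s=\varphi(z)$. Since $m(zs_z)=z+m(z^2)$, the derivative of the maximum with respect to $z$ is the integrand of \eqref{Psi}, which is positive on $(v_0,v_*)$. The maximum is $0$ at $z=v_0$, and it is $I(s_*)/2$ at $z=v_*$ by \eqref{derivatives}.

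(b) We have $ab\leq z^2$ and $a\leq\sqrt2z$, so $a\leq3\Lambda(z)$. For $v_0\leq u\leq z$,
\[
m(u^2)=\frac{u^2-ab}{a+b+m(u^2)},\qquad m(us_*)-u\geq m(u\varphi(z))-u=\frac{(z-u)(u-ab/z)}{a+b+u+m(u\varphi(z))}.
\]
Here $0\leq m(u^2)\leq u$ and $m(u\varphi(z))\leq z$. Hence $m(u^2)\leq\min(u,u^2/b)\leq2\Lambda(u)$, which gives $\Psi\leq2\Lambda$. Both denominators are at most $3(b+z)$. On the middle third of $[z/(1+\epsilon),z]$, both numerators are at least a positive multiple of $z^2$ that depends only on $\epsilon$. This proves \eqref{gap}.

(c) We have $v_k^2\geq ab$ and $2v_k^2/b\geq\Psi(v_k)\geq\log2$, which give the first claim. The other two follow from (b) at $z=v_*$, together with $\Lambda(v_*)\leq4a$ when $v_*\leq2v_0$.
\end{proof}

We call a sequence $S\geq v_0$ a \emph{scale} if $\Lambda=\Lambda(S)\to\infty$ and $\Lambda=O(\log n)$. For a scale,
\[
\theta\Lambda\to0,\quad a\leq3\Lambda,\quad\Lambda\leq S,\quad b+S=S^2/\Lambda,\quad S^2/b\leq8\Lambda^2,\quad s_0\leq b+4S.
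\]
We put $w=S\Lambda^{-1/4}$. We write $A\preceq A'$ if $A\leq e^{o(\Lambda)}A'$, and $A\approx A'$ if this holds in both directions. For example, $N\approx n$. A pair $(z,s)$ is \emph{admissible} if, for a fixed $K$,
\[
\max(v_0,S/K)\leq z\leq KS,\qquad s_0+S/K\leq s\leq b+KS.
\]
Then $s\asymp S^2/\Lambda$, and $v(s)$ and $m(zs)$ are of order $S$.

To see how $I$ and $H$ depend on the parameters, put $\alpha=a/\Lambda$, $\rho=\Lambda/S$, $\zeta=z/S$ and $\xi=(s-b)/S$. Then $\hat v=v(s)/S$ and $\hat m=m(zs)/S$ are the largest roots of
\[
\xi=\hat v+\rho\alpha+\alpha(1-\rho)/\hat v,\qquad(\rho\alpha+\hat m)(1-\rho+\rho\hat m)=\zeta(1-\rho+\rho\xi),
\]
and $S\ud s/s=\Lambda\ud\xi/(1-\rho+\rho\xi)$. By \eqref{derivatives}, $I/\Lambda$ and $H/\Lambda$ are continuous functions of $(\alpha,\rho,\zeta,\xi)$ on a compact set that includes $\alpha=0$ and $\rho=0,1$. So for admissible pairs $I$ and $H$ are $O(\Lambda)$, and they change by $o(\Lambda)$ when $z$ and $s$ change by $o(S)$ or $a$ decreases by $o(\Lambda)$.

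We call a random variable $G\geq0$ \emph{mild} if $\EE G^p\preceq1$ for every fixed $p>0$. Then $\PP(G>e^{\epsilon\Lambda})=o(e^{-C\Lambda})$ for all $\epsilon,C>0$. If $F\geq0$ and $\EE F^2\leq e^{O(\Lambda)}$, the Cauchy--Schwarz inequality gives, for every $C$,
\begin{equation}\label{tilt}
\EE FG\preceq\EE F+e^{-C\Lambda}\ \text{ if $G$ is mild},\qquad\EE F\preceq\EE FG+e^{-C\Lambda}\ \text{ if $1/G$ is mild}.
\end{equation}
We write $\partial_i=\partial/\partial\lambda_i$.

\begin{lemma}\label{edge}
Let $S$ be a scale, let $(z,s)$ be admissible, and let $B=[s,s+w]$.

\textup{(a)} $\partial_iL_z=h(\lambda_i)/(NS)$ for a positive increasing function $h$, depending on $\bl$, with $\EE h(s)\preceq e^{H_+(z,s)}$ and $\EE h(s)^2\leq e^{O(\Lambda)}$.

\textup{(b)} $\EE\,\#\{i:\lambda_i\in B\}\approx\EE\,\#\{i:\lambda_i\geq s\}\approx ne^{-I(s)}$.

\textup{(c)} $S\,\EE\sum_{\lambda_i\in B}\partial_iL_z\preceq e^{H_+(z,s)-I(s)}$. If $s\geq\varphi(z)$, the left side is also $\succeq e^{H(z,s)-I(s)}$.

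The same estimates, with $n$, $I$ and $H$ unchanged, hold for $M$ particles if $N-\sqrt n\leq M\leq N$.
\end{lemma}

\begin{proof}
The last assertion follows from the others, because $a-\theta M\to0$ and $M/N\to1$.

(a) Differentiating \eqref{rankone} weights the Dirichlet law by $D_i$, which raises its $i$th parameter by one. Hence we can take
\[
h(s)=S\,\EE[q_z'(Us+(1-U)R)\,|\,\bl],
\]
where $U$ is an independent $\mathrm{Beta}(1,a)$ variable. The function $q_z$ is increasing and $q_z'\leq(z/b)q_z$. Since $b\geq1/2$,
\begin{equation}\label{crude}
q_z(s)\leq\min\big(e^{z(s-b)/b},e^{2\sqrt{zs}}\big),\qquad\EE q_z(R)^2=\sum_j\frac{z^{2j}}{j!\,(b)_j}\leq\min\big(e^{z^2/b},e^{2z}\big).
\end{equation}
Both bounds are $e^{O(\Lambda)}$, which proves the claim on the second moment.

Let $\Phi=\EE h(s)$. We show that
\begin{equation}\label{Phi}
\Phi\preceq e^{H_+(z,s)},\qquad\text{and}\qquad\Phi\succeq e^{H(z,s)}\quad\text{if }s\geq\varphi(z).
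\end{equation}
Write $p_j=e^{-z}z^j/j!$, so that $q_z'(r)=z\sum_jp_jr^j/(b)_{j+1}$. The binomial theorem and $\EE R^k=(b)_k$ give
\[
\Phi=S\sum_{j\geq0}p_j\frac z{b+j}\,\EE F_j(\kappa_j),\qquad F_j(k)=\prod_{i=k}^{j-1}\frac s{b+i}.
\]
Here $\kappa_j$ is binomial with parameters $j$ and $1-U$, so $\PP(\kappa_j<k)=\prod_{i=k}^ji/(a+i)$ for $1\leq k\leq j$. Therefore
\begin{equation}\label{productidentity}
\frac z{b+j}F_j(k)\,\PP(\kappa_j<k)=\frac zs\exp\sum_{i=k}^jf(i),\qquad f(u)=\log\frac s{\varphi(u)}.
\end{equation}
The function $f$ is unimodal and positive exactly on $(ab/v,v)$, and its maximum is $\log(s/s_0)=O(\log\Lambda)$. Put
\[
V(j)=\int_{ab/v}^jf(u)\ud u,\qquad W(j)=V(j)-j\log(j/z)+j-z.
\]
By Stirling's formula, $p_je^{V(j)}\asymp j^{-1/2}e^{W(j)}$ for $j\geq1$. We have $W'(j)=\log[zs/((a+j)(b+j))]$, so $W$ is maximal at $m(zs)\asymp S$. The maximum equals $H(z,s)$, because both vanish at $z=ab/v$ and they have the same derivative in $z$. Moreover $-2/j\leq W''(j)\leq-1/(a+j)$. It follows that $\sum_{j\geq1}p_je^{V(j)}\asymp e^H$, and that the terms with $0\leq j-m(zs)\leq\sqrt S$ already contribute this order.

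Summation by parts gives
\[
\EE F_j(\kappa_j)=1+\sum_{k=1}^j\frac{s-b-k+1}{b+k-1}F_j(k)\,\PP(\kappa_j<k).
\]
The positive values of the fraction add up to $O(S^2/b)=O(\Lambda^2)$. By unimodality, $\sum_{i=k}^jf(i)\leq\max f+\int_k^jf$, and $\int_k^jf\leq\max(V(j),0)$. With \eqref{productidentity}, this proves the upper bound in \eqref{Phi}.

For the lower bound, take $k=\lceil ab/v\rceil$ and $0\leq j-m(zs)\leq\sqrt S$. Since $z\leq m(zs)\leq v$, we have $k\leq j\leq v+\sqrt S$. The function $F_j$ decreases on $\{0,\ldots,k\}$, so $\EE F_j(\kappa_j)\geq F_j(k)\PP(\kappa_j<k)$. On $[ab/v,j]$ we have $|f|=O(\log\Lambda)$, so $\sum_{i=k}^jf(i)=V(j)+O(\log\Lambda)$. As $Sz/s\asymp\Lambda$, this completes the proof of \eqref{Phi}.

(b) We single out one particle, as in \cite{BDG01}. By the Laguerre form of Selberg's integral, for any $g\geq0$ that is symmetric in its last $N-1$ arguments,
\begin{multline}\label{onepoint}
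\EE\sum_{\lambda_i\in B}g\big(\lambda_i,(\lambda_j)_{j\neq i}\big)\\
=\frac{N\,\Gamma(1+\theta)}{\Gamma(b)\Gamma(1+a)}\int_Br^{b-a+\theta-1}e^{-r}\,\EE'\Big[g(r,\bl')\prod_{j=1}^{N-1}|r-\lambda'_j|^{2\theta}\Big]\ud r.
\end{multline}
Under $\EE'$, the vector $\bl'$ follows the steady state with $N-1$ particles and the same $\beta$ and $\nu$. Put
\[
\Omega(s)=a\log(v+a)-b\log(1+a/v)+ab/v.
\]
Then $\Omega'(s)=a/(v+a)$, and
\begin{equation}\label{Iformula}
I(s)=s-(b-a)\log s-2\Omega(s)+a\log a-a+b\log b-b,
\end{equation}
because the two sides vanish at $s_0$ and have the same derivative. We prove in Appendix~\ref{zeroes} that
\begin{equation}\label{G}
G=\frac{S^{2\theta}e^{-2\Omega(s)}}w\int_B\prod_j|r-\lambda_j'|^{2\theta}\ud r\qquad\text{and}\qquad1/G\qquad\text{are mild.}
\end{equation}
The weight $r^{b-a+\theta-1}e^{-r}$ varies over $B$ by a factor $e^{O(w\Lambda/S)}\approx1$. By Stirling's formula and \eqref{Iformula}, the right side of \eqref{onepoint} with $g=1$ is
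\[
\approx\frac N{\sqrt{1+a}}\,\frac{w\sqrt b}s\Big(\frac s{S^2}\Big)^\theta e^{-I(s)}\,\EE'G\approx ne^{-I(s)}.
\]
For the half-line, we add $O(\Lambda^{1/4})$ such intervals and use \eqref{fartail} with $r^2$ a large multiple of $\Lambda$.

(c) We use \eqref{onepoint} with
\[
g(r,\bl')=\partial_1L_z(r,\bl')=N^{-1}\,\EE[q_z'(U'r+(1-U')R')\,|\,\bl'].
\]
Here $U'$ has law $\mathrm{Beta}(1+\theta,a-\theta)$, and $R'$ is the Dirichlet mean of $\bl'$, which has law $\gamma_{b-\theta}$ under $\EE'$. Since $g$ increases in $r$, we can bound it by its values at the endpoints of $B$. We then remove the factor $G$ by \eqref{tilt} and \eqref{crude}.

It remains to replace $(U',R')$ by $(U,R)$. The $p$th moment of the density of the first pair with respect to the second is
\[
\Big[\frac{\Gamma(a)\Gamma(b)}{\Gamma(1+\theta)\Gamma(a-\theta)\Gamma(b-\theta)}\Big]^p\,\frac{\Gamma(1+p\theta)\Gamma(a-p\theta)\Gamma(b-p\theta)}{\Gamma(a)\Gamma(b)}.
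\]
For each fixed real $p$ this tends to one. Indeed, the terms of first order in $\theta$ cancel in its logarithm, and the remainder is $O(\theta^2+\theta^2/a^2)=O(n^{-2})$. Another application of \eqref{tilt} reduces (c) to \eqref{Phi}.
\end{proof}

\begin{lemma}\label{oneparticle}
Let $z\leq v_*$ be a scale and $N-\sqrt n\leq M\leq N$. Then $d^M(z)\preceq n^{-1/2}e^{\Psi(z)}$.
\end{lemma}

\begin{proof}
Suppose first that $\Lambda=o(\log n)$. Then $I(s_z)=O(\Lambda)<\log n$, so $\Psi(z)=\int_{v_0}^zm(u^2)\ud u/u$. Using $(\theta)_j\leq\theta\,j!$ and $a-\theta M\leq1$ in \eqref{secondmoment}, we get
\[
4d^M(z)^2\leq\sum_{j\geq1}\frac{(\theta)_j\,z^{2j}}{j!\,(\theta M)_j(b)_j}\leq\frac{z^2}{Mb}\sum_{j\geq1}j\prod_{i=1}^{j-1}\frac{z^2}{(a+i)(b+i)}.
\]
The logarithm of each product is at most $\int_0^{m(z^2)}\log[z^2/((a+u)(b+u))]\ud u$. This integral equals $2\Psi(z)$, as one sees by differentiating in $z$. The factors with $i\geq16\Lambda^2$ are at most $1/2$, and the claim follows.

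Now suppose that $\Lambda\asymp\log n$. Then $s_*-s_0\asymp S$, where $S=z$, by Lemma~\ref{rates}(c) and \eqref{derivatives}. We work under $\pi^M$, and \eqref{cheeger} gives
\[
d^M(z)\leq C\,\EE\Big(\sum_i\lambda_i(\partial_iL^M_z)^2\Big)^{1/2}.
\]
Fix a small $\delta>0$ and a large $K$, and put $s_1=s_0+\delta S$. We divide the half-line into $[0,s_1]$, then $O(\Lambda^{1/4})$ intervals $B=[s,s+w]$ that cover $[s_1,b+KS]$, and the remainder. The square root is subadditive, so we can treat the pieces separately. We use $H_+-I/2\leq\Psi(z)$ on $[s_0,s_*]$, which follows from Lemma~\ref{rates}(a).

The first piece contributes at most
\[
\sqrt{Ms_1}\;\frac{\EE h(s_1)}{MS}\preceq n^{-1/2}e^{\Psi(z)+I(s_1)/2},\qquad\text{where }I(s_1)=O(\delta\Lambda).
\]

Next take an interval $B$ with $s\leq s_*$, and let $N_B$ be the number of particles in it. Let $0\leq\chi\leq1$ be $1/w$-Lipschitz, equal to one on $B$, and zero at distance more than $w$ from $B$. Then $\sqrt{N_B}\leq(\sum_i\chi(\lambda_i)^2)^{1/2}$, and the right side is $O(1)$-Lipschitz in the variables $\sqrt{\lambda_i}$. Since $ne^{-I(s)}\geq1$, Lemma~\ref{edge}(b) and \eqref{concentration} show that $(N_B/ne^{-I(s)})^{1/2}$ is mild. By \eqref{tilt}, the contribution of $B$ is at most
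\[
\frac{\sqrt{s+w}}{MS}\,\EE\big[\sqrt{N_B}\,h(s+w)\big]\preceq n^{-1/2}e^{H_+(z,s)-I(s)/2}\leq n^{-1/2}e^{\Psi(z)}.
\]

For an interval with $s>s_*$, we bound the square root of the sum by the sum of the square roots and use Lemma~\ref{edge}(c). Since $H_+-I$ decreases beyond $s_*$, the contribution is
\[
\preceq e^{H_+(z,s_*)-I(s_*)}\leq n^{-1/2}e^{\Psi(z)}.
\]

Finally, $\sum_i\partial_iL^M_z=\EE[q_z'(R)|\bl]$. So the remainder contributes at most
\[
\EE\big[\sqrt{\lambda_{\max}}\,q_z'(R);\ \lambda_{\max}>b+KS\big].
\]
By the Cauchy--Schwarz inequality, \eqref{crude} and \eqref{fartail}, this is $O(1/n)$ for large $K$. Letting $\delta\to0$ ends the proof.
\end{proof}

\begin{lemma}\label{weak}
Fix $\epsilon\in(0,1)$. If $\omega\to0$ and $z_1\leq\max\{\sqrt b,(1-\epsilon)v_0\}$, then $d(\bz)\to0$.
\end{lemma}

\begin{proof}
For bounded $a$ this follows from \eqref{simplebound}, so let $a\to\infty$. Denote the terms of \eqref{secondmoment} by $c_\tau$. Comparison with an integral gives
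\begin{equation}\label{partialproducts}
\prod_{i=1}^l\Big(1-\frac{i-1}{N-1}\Big)\geq e^{-l^2/(N-1)}\geq\prod_{i=1}^le^{-4i/N},\qquad l\leq N-1.
\end{equation}

Suppose that $\tau$ has $N$ parts, and let $\bar\tau$ be $\tau$ without its first column. By Appendix~\ref{facts}, and for $\omega\leq1$,
\[
c_\tau=\frac{(z_1\cdots z_N)^2\;c_{\bar\tau}}{\prod_{i=1}^N(\tau_i+\theta(N-i))(b-\theta(i-1)+\tau_i-1)}\leq\frac{(|\bz|/N)^{2N}}{(b/2)(b/e)^{N-1}}\,c_{\bar\tau}\leq2\omega^2c_{\bar\tau}.
\]
Here we used \eqref{partialproducts} with $l=N-1$, and $(1+\theta(N-1))(b-\theta(N-1))\geq b/2$. So, at the cost of a factor $(1-2\omega^2)^{-1}$, we may restrict the sum to partitions with fewer than $N$ parts.

For such partitions, $a,b\geq\theta(N-1)$, \eqref{partialproducts} and summation by parts give
\[
(a)_\tau(b)_\tau\geq(ab)^{|\tau|}\prod_ie^{-8i\tau_i/N}.
\]
Every monomial $\bz^\kappa$ of $P_\tau$ has a nonnegative coefficient and satisfies $\sum_ii\kappa_i\geq\sum_ii\tau_i$. Hence $c_\tau\leq P_\tau(\boldsymbol\zeta)Q_\tau(\boldsymbol\zeta)$, where $\zeta_i=e^{4i/N}z_i/v_0$. For $i\leq\epsilon N/8$ we have $\zeta_i\leq e^{-\epsilon/2}$. For larger $i$, the bound $z_i\leq|\bz|/i$ gives $\zeta_i=O(\omega/\sqrt{aN})$. By the Cauchy identity, the restricted sum is at most
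\[
\prod_{i,j}(1-\zeta_i\zeta_j)^{-\theta}\leq\exp\big(C\theta|\bz|^2/ab\big)=e^{C\omega^2}.
\]
Thus $\EE L_{\bz}^2\to1$.
\end{proof}

We turn to lower bounds. An event is \emph{increasing} if it is preserved when the ordered coordinates of $\bl$ increase. The next lemma is a standard comparison argument.

\begin{lemma}\label{monotone}
If $z_i\leq z_i'$ for all $i$ and $A$ is increasing, then $\pi_{\bz}(A)\leq\pi_{\bz'}(A)$.
\end{lemma}

\begin{proof}
The densities are continuous in $\nu$, so we may assume that $\nu>-1/2$. Then the stochastic differential equation associated with \eqref{kbe} has a unique strong solution from every point of $C_B$, and it lies in the interior at almost all times \cite{demni09}. We drive two solutions $\bY$ and $\bY'$ by the same Brownian motion.

The drift is the gradient of a concave function, and its off-diagonal derivatives are $\theta(y_i-y_j)^{-2}-\theta(y_i+y_j)^{-2}\geq0$. So $\boldsymbol\xi=\bY-\bY'$ satisfies $\dot{\boldsymbol\xi}=J\boldsymbol\xi$, where $J=J(t)$ is negative semidefinite with nonnegative off-diagonal entries. Its positive and negative parts satisfy
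\[
\frac{\mathrm d}{\mathrm dt}\|\boldsymbol\xi_+\|^2=2\boldsymbol\xi_+\cdot J\boldsymbol\xi_+-2\boldsymbol\xi_+\cdot J\boldsymbol\xi_-\leq0 .
\]
Hence the initial order persists.
\end{proof}

\begin{lemma}\label{outlier}
Fix $\epsilon>0$, let $n\to\infty$, and put $z=(1+\epsilon)v_*$. There are increasing events $A_*$ with $\pi(A_*)\to0$ and $\pi_z(A_*)\to1$.
\end{lemma}

\begin{proof}
We have $\varphi(z)-s_*\geq2\delta v_*$ with $\delta=\epsilon^2/(2+2\epsilon)$. Let $A_*=\{\lambda_{\max}>s_*+\delta v_*\}$.

If $a/\log n\to\infty$, then $\log N=o(a)$. By \eqref{fartail} with $r^2=2\log N$, we have $\lambda_{\max}\leq s_0+o(v_0)$ with $\pi$-probability tending to one. If $a=O(\log n)$, then $v_*$ is a scale. Since $I'(s)\geq(s-s_0)/s$, we have $I(s_*+\delta v_*)\geq\log n+c\Lambda$ with $c>0$, and Lemma~\ref{edge}(b) applies. In both cases $\pi(A_*)\to0$.

For $\pi_z$ we use the bidiagonal model and fix $l\geq2$. The leading $l\times l$ block of $\mathcal B\mathcal B^T$ differs by $O(\sqrt{b+z})$, in probability, from the tridiagonal matrix with
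\[
\text{diagonal }(b+z,\,a+b,\,a+b,\ldots),\qquad\text{off-diagonal }(\sqrt{a(b+z)},\,v_0,\,v_0,\ldots).
\]
This error is $o(z)$, because $\Lambda(z)\geq\frac14\log n$. Put $r=v_0/z\leq1/(1+\epsilon)$. The vector $(z/\sqrt{a(b+z)},1,r,\ldots,r^{l-2})$ satisfies the eigenvalue equation for $\varphi(z)$ in every row but the last. Its Rayleigh quotient is therefore at least $\varphi(z)-zr^{2l-2}$. Taking $l$ large gives $\pi_z(A_*)\to1$.
\end{proof}

Below $v_*$ we count the particles above a well-chosen level. This is the idea behind the test of Donoho and Jin \cite{DJ04} for independent observations.

\begin{lemma}\label{many}
Fix $\epsilon>0$ and let $c=c_\epsilon$ be as in \eqref{gap}. Suppose that $(1+\epsilon)v_0\leq z\leq v_*$ and $\Lambda=\Lambda(z)\to\infty$. Let $\bz$ have
\[
k=k(z)=\big\lceil\sqrt n\,e^{-\Psi(z)+c\Lambda/2}\big\rceil
\]
coordinates equal to $z$, and the others zero. Then there are increasing events $A_z$ with $\pi(A_z)+1-\pi_{\bz}(A_z)\preceq e^{-c\Lambda/2}$.
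\end{lemma}

\begin{proof}
By \eqref{gap}, $S=z$ is a scale and $k\leq2\sqrt n\,e^{-c\Lambda/2}$. So $\theta|\bz|^2/b\preceq e^{-c\Lambda}$, and by Proposition~\ref{comparison} we may replace $\pi_{\bz}$ by $\tilde\pi=\tilde\pi_{(z,\ldots,z)}$.

Let $s=\min(s_z,s_*)$ and $B=[s,s+w]$. The pair $(z,s)$ is admissible, because $s-s_0\geq\varphi(z)-s_0=(z-v_0)^2/z$. Choose a smooth nondecreasing function $\chi$ that vanishes below $s-2w$ and equals one above $s+3w$, with $\chi'=O(1/w)$ and $(\chi^2)'\geq c_0/w$ on $[s-w,s+2w]$ for a constant $c_0>0$. Put $X=\sum_i\chi(\lambda_i)^2$. By Lemma~\ref{edge}(b),
\begin{equation}\label{nullmean}
\pi(X)\preceq ne^{-I(s)},\qquad\text{where}\quad ne^{-I(s)}\geq1.
\end{equation}

\emph{The mean under $\tilde\pi$.} For $N-k<M\leq N$, let $F_M(\bl)$ be the expectation of $X(\bl^{(N)})$ given $\bl^{(M)}=\bl$, when $R_{M+1},\ldots,R_N$ have law $\gamma_{b,z}$. We change the laws of $R_N,R_{N-1},\ldots$ one at a time. The last assertion of Proposition~\ref{comparison} gives
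\begin{equation}\label{telescope}
\tilde\pi(X)-\pi(X)=\sum_{M=N-k+1}^N\big[\pi_z^M(F_M)-\pi^M(F_M)\big].
\end{equation}
Let $\mathcal A$ be the matrix \eqref{update}, with eigenvalues $\lambda'_l$ and unit eigenvectors $\psi_l$. If the $\lambda_i$ are positive and distinct, so are the $\lambda_l'$, almost surely. First-order perturbation theory gives
\[
\partial_iF_M(\bl)=\EE\sum_l\psi_l(i)^2\,\partial_lF_{M+1}(\bl').
\]
The weights $\psi_l(i)^2$ add up to one, so $0\leq\partial_iF_M\leq\sup(\chi^2)'$. If $e_i$ is the $i$th coordinate vector, then
\[
\EE\sum_l\psi_l(i)^2|\lambda'_l-\lambda_i|\leq\EE\|(\mathcal A-\lambda_i)e_i\|=\EE[R_{M+1}u_i]\leq(b+z)\sqrt{\theta/b}=:\eta .
\]
Let $g$ be the trapezoidal function equal to $c_0/w$ on $B$ and to zero outside $[s-w,s+2w]$. We have $\partial_iF_N\geq g(\lambda_i)$, and by downward induction
\[
\partial_iF_M\geq g(\lambda_i)-(N-M)\,c_0\eta/w^2 .
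\]
Since $k\eta/w\preceq k/\sqrt n\leq2e^{-c\Lambda/2}$, we eventually have $\partial_iF_M\geq c_0/2w$ whenever $\lambda_i\in B$.

In the scaled variables, the forward equation reads $u\,\partial_uL_u=-\pi^{-1}\sum_i\partial_i(\lambda_i\pi\,\partial_iL_u)$, where $\pi$ stands for the density \eqref{steady}. We integrate it by parts against $F_M$, for $M$ particles. There are no boundary terms, since $\pi$ vanishes at collisions and $\lambda_i\pi$ vanishes at $\lambda_i=0$. Thus
\[
\pi^M_z(F_M)-\pi^M(F_M)=\int_0^z\pi^M\Big(\sum_i\lambda_i\,\partial_iF_M\,\partial_iL^M_u\Big)\frac{\mathrm du}u .
\]
All terms are nonnegative. We keep only $u\in[z-w,z]$ and $\lambda_i\in B$. By Lemma~\ref{edge}(c), the result is $\succeq e^{H(z,s)-I(s)}$. Since $H(z,s)-I(s)/2=\Psi(z)$, \eqref{telescope} yields
\[
\tilde\pi(X)-\pi(X)\succeq k\,e^{\Psi(z)-I(s)/2}\geq e^{c\Lambda/2}\sqrt{ne^{-I(s)}}.
\]
Together with \eqref{nullmean}, this gives
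\begin{equation}\label{separation}
\sqrt{\tilde\pi(X)}-\sqrt{\pi(X)}\succeq e^{c\Lambda/4}.
\end{equation}

\emph{The fluctuations.} The square roots of the eigenvalues of \eqref{update} are the singular values of the matrix obtained by appending the row $\sqrt{R_{M+1}}\,\bu^T$ to $(\operatorname{diag}\sqrt{\bl^{(M)}},0)$. Singular values are $1$-Lipschitz for the Frobenius norm. By induction, $\sqrt{\bl^{(N)}}$ is a $1$-Lipschitz function of the $N$ independent rows. Therefore $\sqrt X$ is a Lipschitz function of the rows, with constant $O(\sqrt s/w)=O(1)$.

By Appendix~\ref{facts}, $\sqrt{R_{M+1}}$ and $\bu$ have Poincar\'e constants at most $1/2$ and $1/(4b)$. For a function $f$ of one row, the Cauchy--Schwarz inequality gives
\[
\Var f=\EE\Var(f|\bu)+\Var\EE[f|\bu]\leq\Big(\frac12+\frac{b+z}{4b}\Big)\EE\|\nabla f\|^2 .
\]
By tensorization, $\Var\sqrt X=O(\Lambda)$ under both $\pi$ and $\tilde\pi$. So by \eqref{separation} the two means of $\sqrt X$ differ by $\succeq e^{c\Lambda/4}$. Let $A_z$ be the event that $\sqrt X$ exceeds their midpoint. Chebyshev's inequality completes the proof.
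\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) The process $\|\bY\|$ is a Bessel process of dimension $2Nb$, so $\sum_i\lambda_i$ has law $\gamma_{Nb,|\bz|}$. Let $d_r$ be the total variation distance between $\gamma_{Nb}$ and $\gamma_{Nb,r\sqrt{Nb}}$. The likelihood ratio is increasing, so $d_r$ is attained on a half-line. The laws $\gamma_{Nb,u}$ increase stochastically with $u$. Hence $D(t,\mu)\geq d_r\,\mu(\Tb\geq rt)$.

Apply the Cauchy--Schwarz inequality to the difference of the two means of $\sum_i\lambda_i-Nb$. This gives
\[
r^2Nb\leq2d_r\big(2Nb+2r\sqrt{Nb}+r^2Nb\big),
\]
and \eqref{bulkbound} follows because $Nb\geq1$. Chebyshev's inequality gives $d_r\geq1-O(1/r)$ uniformly in the parameters, which proves the rest of (i).

(ii) Choose $\omega_0\to0$ so slowly that $\mu(\omega>\omega_0)\to0$.

\emph{Upper bound.} Since $D(t,\mu)\leq\int d(\bz)\ud\mu$, it suffices to show that $d(\bz)\to0$ whenever $\omega\to0$ and $z_j\leq(1-\epsilon)v_j$ for all $j\leq\sqrt n/2$. Let $k$ be the number of coordinates larger than $\max\{\sqrt b,(1-\epsilon/2)v_0\}$. Then $k=O(\omega\sqrt n)$. If $k=0$, Lemma~\ref{weak} applies. Otherwise $n\to\infty$ and $k=o(\sqrt n)$, and we use \eqref{subadditive}. Its first term tends to zero by Lemma~\ref{weak} for $N-k$ particles.

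For $1\leq j\leq k$ we have $v_j\geq(1+\epsilon/2)v_0$ and $z_j\leq v_j/(1+\epsilon/2)$. Put $\Lambda_j=\Lambda(v_j)$ and $c=c_{\epsilon/2}$. By Lemma~\ref{rates}(b),
\[
c\Lambda_j\leq\Psi(v_j)=\log(\sqrt n/j)\leq2\Lambda_j .
\]
So $\Lambda_j\to\infty$ uniformly in $j$, and $v_j/(1+\epsilon/2)$ is a scale. The function $d^M(z)$ is nondecreasing in $z$, because $D$ is nonincreasing in $t$. Lemma~\ref{oneparticle} and \eqref{gap} now give
\[
d^{N+1-j}(z_j)\leq n^{-1/2}e^{\Psi(v_j)-c\Lambda_j/2}=j^{-1}e^{-c\Lambda_j/2}.
\]
The share of $z_j$ in the last term of \eqref{subadditive} obeys the same bound, since
\[
\frac{\theta z_j|\bz|}b=\frac{a\omega z_j}{\sqrt{Nb}}=O\Big(\frac{\Lambda_j^2}{\sqrt n}\Big),\qquad\frac1{\sqrt n}\leq j^{-1}e^{-c\Lambda_j}.
\]
Finally,
\[
\sum_{j\leq k}j^{-1}e^{-c\Lambda_j/2}\leq\sum_{j\leq k}j^{-1}(j/\sqrt n)^{c/4}=O\big((k/\sqrt n)^{c/4}\big)\to0.
\]

\emph{Lower bound.} As $\epsilon$ is arbitrary, we may replace $1+\epsilon$ by $(1+\epsilon)^2$. Let $\mathcal E$ be the set of $\bz$ with $\omega\leq\omega_0$ and $z_k>(1+\epsilon)^2v_k$ for some $1\leq k\leq\sqrt n/2$. We may assume that $\mathcal E$ is nonempty. It suffices to find an event $A$ with $\pi(A)\to0$ and $\inf_{\mathcal E}\pi_{\bz}(A)\to1$. By Lemma~\ref{rates}(c), any such $k$ satisfies $k\leq|\bz|/v_k\leq2\omega_0\sqrt n$. In particular $n\to\infty$.

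Let $\mathcal Z$ be the set of points $z=v_*(1+\epsilon)^{-l}$, $l=0,1,\ldots$, that satisfy $z\geq(1+\epsilon)v_0$ and $\Lambda(z)\geq\frac12\log(1/2\omega_0)$. Put
\[
A=A_*\cup\bigcup_{z\in\mathcal Z}A_z .
\]
Since $\Lambda((1+\epsilon)z)\geq(1+\epsilon)\Lambda(z)$, Lemmas~\ref{outlier} and \ref{many} give $\pi(A)\to0$.

Take $\bz\in\mathcal E$, with $k$ as above. If $(1+\epsilon)v_k\geq v_*$, then $z_1\geq(1+\epsilon)v_*$, and $\pi_{\bz}(A_*)\to1$ by Lemmas~\ref{monotone} and \ref{outlier}. Otherwise some point $z=v_*(1+\epsilon)^{-l}$ with $l\geq0$ lies in $[(1+\epsilon)v_k,(1+\epsilon)^2v_k]$. It belongs to $\mathcal Z$, because $2\Lambda(z)\geq\Psi(v_k)\geq\log(1/2\omega_0)$. By \eqref{gap},
\[
k=\sqrt n\,e^{-\Psi(v_k)}\geq\sqrt n\,e^{-\Psi(z)+c_\epsilon\Lambda(z)},
\]
so $k\geq k(z)$. Thus $\bz$ has at least $k(z)$ coordinates above $z$, and $\pi_{\bz}(A_z)\to1$ by Lemmas~\ref{monotone} and \ref{many}.
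\end{proof}

\subsection{Proof of Theorem~\ref{cutoff}}

Write $D(t)$ for the distance when the process starts at $\bx$, and put $T=\max(\Tb,\Te)$. If $\Te/\Tb\to\infty$, Theorem~\ref{main}(ii) gives $D(r\Te)\to1$ for fixed $r<1$ and $D(r\Te)\to0$ for fixed $r>1$. Hence $\trel(\delta)/\Te\to1$, and there is a cutoff.

If $t/T\to\infty$, then $D(t)\to0$ by Theorem~\ref{main}(ii). Suppose instead that $t/T\to0$. Along a subsequence, either $\Tb/t\to\infty$ or $\Tb/t$ is bounded. In the first case $D(t)\to1$ by Theorem~\ref{main}(i). In the second case $\Te/\Tb\to\infty$, and $D(t)\geq D(\Te/2)\to1$. Since the sequences are arbitrary, the constant $C_\delta$ exists.

Finally, suppose that $\Te/\Tb$ is bounded along a subsequence. There $\trel(1/2)\leq C\Tb$ for some $C$. By \eqref{bulkbound}, $D(2C\Tb)>\delta'$ for a fixed $\delta'>0$. So $\trel(\delta')\geq2\trel(1/2)$, and there is no cutoff. \qed

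\section{Concluding Remarks}\label{conclusions}

We have shown that the interacting Bessel process reaches its steady state at a time of order $\max(\Tb,\Te)$, uniformly in all parameters, and that it does so abruptly at $\Te$ exactly when $\Te/\Tb\to\infty$. The two terms in the minimum \eqref{Psi} correspond to two levels at which particles are counted in Lemma~\ref{many}. For the first term the level $s_z$ is below $s_*$, and for the second it is $s_*$ itself.

Two finer questions are not answered here. We have not determined the limiting value of the distance when $t$ is comparable to $\Tb$, nor the width of the transition around $\Te$. The second would require the factors $e^{o(\Lambda)}$ in Lemma~\ref{edge}. It would also be interesting to find the edge time for Dyson's model, whose spectrum has two edges and whose starting coordinates may have either sign. Our proof of Proposition~\ref{comparison} uses the positivity of the $z_j$.

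\appendix

\section{Jack polynomials, matrix models and functional inequalities}\label{facts}

We collect the known facts used above.

\emph{Jack polynomials} \cite[Chapter VI]{macdonald}. For a partition $\tau$, put $(c)_\tau=\prod_i(c-\theta(i-1))_{\tau_i}$, where $(c)_j$ is the rising factorial. Let $P_\tau$ be the monic Jack polynomial of parameter $1/\theta$, and let
\[
Q_\tau=P_\tau\prod_{\square\in\tau}\frac{\mathrm{arm}(\square)+\theta\,\mathrm{leg}(\square)+\theta}{\mathrm{arm}(\square)+\theta\,\mathrm{leg}(\square)+1}.
\]
The Cauchy identity is $\sum_\tau P_\tau(\bx)Q_\tau(\by)=\prod_{i,j}(1-x_iy_j)^{-\theta}$. The exponents of the monomials of $P_\tau$ are dominated by $\tau$. In $N$ variables, adding a column of height $N$ to $\tau$ multiplies $P_\tau(\bz)$ by $z_1\cdots z_N$. For $\bz'\in\RR^k$, the branching rule reads
\begin{equation}\label{branching}
P_\tau(\bz',\bz'')=\sum_{\sigma,\kappa}u_{\tau\sigma\kappa}\,(\bz')^\kappa P_\sigma(\bz''),\qquad u_{\tau\sigma\kappa}\geq0.
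\end{equation}
The coefficient vanishes unless $\tau/\sigma$ is a union of $k$ horizontal strips of sizes $\kappa_1,\ldots,\kappa_k$.

\emph{The bidiagonal model} \cite{DE02}. Let $\mathcal B$ be an $N\times N$ lower bidiagonal matrix with independent positive entries, where $\mathcal B_{ii}^2$ has law $\gamma_{b-\theta(i-1)}$ and $\mathcal B_{i+1,i}^2$ has law $\gamma_{a-\theta i}$. The spectrum of $\mathcal B\mathcal B^T$ has law $\pi$. The squared first components of its unit eigenvectors are independent of the spectrum, and are Dirichlet with all parameters equal to $\theta$.

\emph{The chain of updates} \cite[Section 5]{FR05}. If all $R_M$ in \eqref{update} have law $\gamma_b$, the pair $(\bl,\bl')=(\bl^{(M)},\bl^{(M+1)})$ has density proportional to
\[
\prod_j(\lambda_j')^{b-M\theta-1}e^{-\lambda_j'}\prod_{i<j}|\lambda_i'-\lambda_j'|\prod_{i<j}|\lambda_i-\lambda_j|\prod_{i,j}|\lambda_i-\lambda_j'|^{\theta-1}
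\]
on interlacing pairs. So, given $\bl^{(N)}$, the lower levels form the $\theta$-corners process, and $R_M=|\bl^{(M)}|-|\bl^{(M-1)}|$. The Laplace transform of these increments is the Bessel function of type $A$ \cite{GK02,OO97}; see also \cite[Section 2.2]{BCG22}. In terms of its series \cite{BF97},
\begin{equation}\label{laplace}
\EE\Big[\exp\sum_{j=1}^Mx_jR_j\,\Big|\,\bl^{(M)}\Big]=\sum_\tau\frac{P_\tau(\bx)Q_\tau(\bl^{(M)})}{(\theta M)_\tau}.
\end{equation}

\emph{Functional inequalities.} In the variables $y_i=\sqrt{2\lambda_i}$, the steady state has a log-concave density with respect to the standard Gaussian law, supported on the convex set $C_B$. It is therefore a $1$-Lipschitz image of that law \cite{caffarelli00}. Hence, with gradients and Lipschitz constants taken in $\by$,
\begin{gather}
\EE|f-\EE f|\leq\sqrt{\pi/2}\;\EE\|\nabla f\|,\label{cheeger}\\
\EE e^{p(f-\EE f)}\leq e^{p^2\operatorname{Lip}(f)^2/2},\qquad p\in\RR,\label{concentration}
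\end{gather}
where $\sqrt{\pi/2}$ is the usual numerical constant.

The Poincar\'e constant of a law is the least $C$ such that $\Var f\leq C\,\EE\|\nabla f\|^2$ for all $f$. A gamma variable $\Gamma$ satisfies $\Var f(\Gamma)\leq\EE[\Gamma f'(\Gamma)^2]$, by the spectral gap of the Laguerre operator, so $\sqrt\Gamma$ has constant at most $1/4$. The law $\gamma_{b,z}$ is that of $(Z/\sqrt2+\sqrt z)^2+\Gamma$, where $Z$ is standard normal and $\Gamma$ is independent with law $\gamma_{b-1/2}$. Its square root thus has constant at most $1/2$. A Dirichlet vector whose parameters add up to $b$ satisfies $\Var f\leq b^{-1}\EE\sum_iD_i(\partial f/\partial D_i)^2$ \cite{stannat00}. So $(\sqrt{D_i})$ has constant at most $1/(4b)$.

\section{Proof of Proposition~\ref{comparison}}\label{proofcomparison}

We run the chain \eqref{update} with all $R_M$ of law $\gamma_b$, and write $\bl=\bl^{(N)}$. Define a probability density with respect to $\pi$ by
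\begin{equation}\label{hybrid}
\tilde L(\bl)=\EE\Big[L^{N-k}_{\bz''}(\bl^{(N-k)})\prod_{j=1}^kq_{z_j}(R_{N+1-j})\,\Big|\,\bl\Big].
\end{equation}
If $\bz''=0$, this is the density of $\tilde\pi_{\bz'}$. We apply \eqref{laplace} at the levels $N-k$ and $N$, use the Markov property, and compare coefficients with the help of \eqref{branching}. This gives
\[
\EE\Big[\frac{Q_\sigma(\bl^{(N-k)})}{(\theta(N-k))_\sigma}\prod_{j=1}^k\frac{R_{N+1-j}^{\kappa_j}}{\kappa_j!}\,\Big|\,\bl\Big]=\sum_\tau u_{\tau\sigma\kappa}\frac{Q_\tau(\bl)}{(a)_\tau}.
\]
Consequently $L_{\bz}=\sum\ell_{\tau\sigma\kappa}$ and $\tilde L=\sum r_{\tau\sigma\kappa}\ell_{\tau\sigma\kappa}$, where
\[
\ell_{\tau\sigma\kappa}=e^{-|\bz|}\frac{u_{\tau\sigma\kappa}(\bz')^\kappa P_\sigma(\bz'')Q_\tau(\bl)}{(a)_\tau(b)_\tau}\geq0,\qquad r_{\tau\sigma\kappa}=\frac{(b)_\tau}{(b)_\sigma\prod_j(b)_{\kappa_j}}.
\]
If $k=1$ and $\bz''=0$, only $\sigma=\emptyset$ and $\tau=(\kappa_1)$ occur, and so $\tilde L=L_{\bz}$.

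In general, a box of $\tau/\sigma$ in row $i$ and column $l$ contributes to $(b)_\tau/(b)_\sigma$ the factor
\[
b+l-1-\theta(i-1)\geq(b+l-1)\big(1-\theta(i-1)/b\big)>0.
\]
The boxes of a horizontal strip lie in distinct columns, and $i\leq|\tau|$. Therefore
\[
r_{\tau\sigma\kappa}\geq1-\theta|\kappa|(|\tau|-1)/b .
\]
The numbers $\EE\ell_{\tau\sigma\kappa}$ form a probability distribution. The identity $\EE L_{\bz}=1$ persists when $\bz'$ and $\bz''$ are rescaled separately. So under this distribution $|\kappa|$ and $|\sigma|$ are independent Poisson variables with means $|\bz'|$ and $|\bz''|$, and $|\kappa|(|\tau|-1)$ has mean $|\bz'||\bz|$. Hence
\[
\tfrac12\EE|L_{\bz}-\tilde L|=\EE(L_{\bz}-\tilde L)_+\leq\theta|\bz'||\bz|/b .
\]

It remains to bound $\frac12\EE|\tilde L-1|$. We replace the factors in \eqref{hybrid} by one, starting from the lowest level. Each $q_{z_j}(R_M)$ has mean one and is independent of everything below level $M$. So removing $L^{N-k}_{\bz''}$ costs at most $d^{N-k}(\bz'')$.

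Now let $q_{z_j}(R_M)$, with $M=N+1-j$, be the lowest remaining factor. We condition on $\bl^{(M)},\ldots,\bl^{(N)}$. These determine the other remaining factors. By the Markov property and the case $k=1$, $\bz''=0$, the conditional expectation of $q_{z_j}(R_M)-1$ is $L^M_{z_j}(\bl^{(M)})-1$. Removing this factor therefore costs at most $d^M(z_j)$. Adding the costs proves \eqref{subadditive}. \qed

\section{The Laguerre zeroes and the logarithmic potential}\label{zeroes}

Here we prove \eqref{G}. In the variables $y_j=\sqrt{2\lambda_j'}$, the density under $\EE'$ is $e^{-\mathcal V}$ on the chamber, with $\mathcal V-\|\by\|^2/2$ convex. Its maximum $\by^*$ corresponds to the points $\lambda_j^*$ that are $\theta$ times the zeroes of the Laguerre polynomial of degree $N-1$ and parameter $\nu-1/2$ \cite[Section 6.7]{szego}, \cite[Appendix C]{AKM14}. The case $\nu=-1/2$ follows by continuity. Integration by parts over the convex chamber gives
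\begin{equation}\label{mode}
\EE'\|\by-\by^*\|^2\leq\EE'[(\by-\by^*)\cdot\nabla\mathcal V]\leq N.
\end{equation}

By the three-term recurrence, the $\lambda_j^*$ are the squared singular values of a bidiagonal matrix whose squared entries are $\theta(i+\nu-1/2)\in[b-a-1/2,\,b]$ on the diagonal and $\theta i\leq a$ below it. Hence $b-O(S)\leq\lambda_j^*\leq s_0$.

We first show that, for admissible $s$,
\begin{equation}\label{potential}
\theta\sum_j\log(s-\lambda_j^*)=\Omega(s)-\theta\log S+o(\Lambda).
\end{equation}
Put $g(s)=\theta\sum_j(s-\lambda_j^*)^{-1}$, so that $0<g(s)\leq a/(s-s_0)$. Laguerre's differential equation becomes
\[
s(g^2+\theta g')+(b-a+\theta-\tfrac12-s)g+a-\theta=0 .
\]
For admissible $s$ we have $g=O(\Lambda/S)$ and $sg'=O(1)$. Therefore
\[
s\Big(g-\frac a{v+a}\Big)\Big(g-\frac v{v+b}\Big)=O(1).
\]
The two roots differ by $I'(s)\asymp\Lambda/S$, and $s\asymp S^2/\Lambda$. So $g$ is within $o(\Lambda/S)$ of one of them. By continuity it is the same root on all of $[s_0+S/K,\,b+KS]$. For large $K$, the bound $g\leq a/(s-s_0)$ at the right endpoint excludes $v/(v+b)$. Thus $g=\Omega'+o(\Lambda/S)$. At $s=b+KS$, both $\theta\sum_j\log((s-\lambda_j^*)/S)$ and $\Omega(s)-a\log S$ equal $a\log K+O(\Lambda/K)$. Integrating from this point and then letting $K\to\infty$ proves \eqref{potential}.

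Now define
\[
f_+(\lambda)=\log(|s-\lambda|+w),\qquad f_-(\lambda)=f_+(\lambda)-\frac{Cw}{|s-\lambda|+w}.
\]
For $r\in B$ we have $\log|r-\lambda|\leq f_+(\lambda)$. For a large absolute constant $C$, we also have $w^{-1}\int_B\log|r-\lambda|\ud r\geq f_-(\lambda)$, as one checks separately for $|s-\lambda|\geq2w$ and $|s-\lambda|<2w$. By Jensen's inequality,
\[
\exp\Big(2\theta\sum_jf_-(\lambda_j')\Big)\leq\frac1w\int_B\prod_j|r-\lambda_j'|^{2\theta}\ud r\leq\exp\Big(2\theta\sum_jf_+(\lambda_j')\Big).
\]
As functions of $y=\sqrt{2\lambda}$, both $f_\pm$ have Lipschitz constant $O(\sqrt s/w)=O(\Lambda^{-1/4})$. So $\theta\sum_jf_\pm(\lambda_j')$ has Lipschitz constant $O(\theta\sqrt N\Lambda^{-1/4})$ in $\by$. This tends to zero, because $\theta^2N=\theta a\to0$.

By \eqref{mode}, the mean of $\theta\sum_jf_\pm(\lambda_j')$ differs from its value at $\by^*$ by $O(a\Lambda^{-1/4})$. That value differs from the left side of \eqref{potential} by $O(aw/S)$. Both errors are $o(\Lambda)$. Inequality \eqref{concentration} now gives $\EE'G^p\preceq1$ for every fixed real $p$, which is \eqref{G}.

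\end{document}
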